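\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,bm}
\newtheorem{hyp}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{rem}{Remark}
\newcommand{\eps}{\varepsilon}
\newenvironment{pf}{\par\noindent{\sc Proof}.\ }{\hfill$\Box$\par\medskip}

\title{Sharp Worst-Case Bounds on the Speed of Contraction-Based NMPC With a Free Prediction Horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Contraction-based Nonlinear Model Predictive Control (NMPC) relies on a function $W$ that can be reduced by a factor $\gamma$ within $N$ steps. Alamir's formulation exploits this property through a weighted cost with a free horizon, and comes with no rate. This paper determines how fast schemes of this kind can be. For $N\ge2$, continuous data, compact constraint sets and stage costs satisfying $cW\le L\le\bar L$, the worst-case time to first reach $W\le\eps$ under the best choice of positive weights is asymptotic, as $\eps\to0$, to
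\[
\frac{(N-1)\bar L}{c\,\eps}\left[1+\ln\frac1{1-\gamma}+\frac{\gamma\ln(1/\gamma)}{(1-\gamma)^2}\right].
\]
If the penalty is replaced by a contraction constraint of freely chosen level, the bracket becomes $1/(1-\gamma)$. The lower bounds use smooth planar plants, depending on $\eps$, with quadratic costs. Suitably tuned, Alamir's own rule is asymptotically within a factor $12$ of the optimum. Two fixed examples are also given. One is a linear delay line on which every tuning of that rule has infinite closed-loop cost from an open set of initial states, although the zero input reaches the origin in $N+1$ steps.
\end{abstract}

\noindent\emph{Key words:} Model Predictive Control, Contraction, Free Prediction Horizon, Lower Bounds.

\section{Introduction}

Stability of NMPC is classically obtained from a terminal set and a control Lyapunov function \cite{Mayne}. Contraction-based schemes ask only for a positive definite function $W$ that some admissible input sequence reduces by a factor $\gamma<1$ within $N$ steps. If each such sequence is applied to its end, or re-optimized on a shrinking horizon, the set $\{W\le\eps\}$ is reached in $O(\ln(1/\eps))$ steps. Multi-step schemes based on a finite-step decrease are studied in \cite{Kothare,Noroozi,Furnsinn}.

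Building on \cite{Alamir2007}, Alamir \cite{Alamir} removed both the contraction constraint and the multi-step commitment. The controller minimizes a weighted sum of the stage cost and the predicted value of $W$, over the inputs and over the horizon. The weight of the stage cost is lowered whenever $W$ falls below it. Polver et al.\ \cite{Polver} extended the design to perturbed systems with another update rule for the weight, and a fixed-horizon relative under different assumptions is given in \cite{Alamir2025}. The convergence statements of \cite{Alamir,Polver} are qualitative. They leave open how much of the geometric rate survives, and whether a better update rule could recover it.

Some nearby results suggest that there may be a loss. M\"uller and Gr\"une \cite{Muller} exhibit an economic MPC that postpones a profitable move forever. K\"ohler, Zeilinger and Gr\"une \cite{Kohler} show that a large terminal cost can degrade performance. For fixed horizons under cost controllability, Gr\"une \cite{Grune} obtains tight estimates by solving a worst-case problem and realizing its solution as a control system. We know of no such analysis for free-horizon contraction-based schemes.

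The present paper provides one, for continuous plants with compact constraints, $N\ge2$ and $cW\le L\le\bar L$. The main result (Proposition~\ref{main}) is that the worst-case time to first reach $\{W\le\eps\}$ is of order $1/\eps$, even if the weights are chosen with full knowledge of the plant and of $\eps$. The leading constant is found exactly. So is the constant for free-horizon schemes that keep a contraction constraint, and the two differ by a factor smaller than $2$. Replacing the constraint by a penalty therefore costs little. The geometric rate is lost because the contraction no longer has a deadline.

Section~\ref{secdef} fixes the notation and the assumptions. Section~\ref{secmain} proves the matching upper and lower bounds. Section~\ref{sectune} shows that the rule of \cite{Alamir} has the optimal order, and that a constant charge per step restores a logarithmic time. Section~\ref{secex} gives two elementary plants on which $W$ decays like $1/k$, and Section~\ref{secconc} concludes.

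\section{Definitions and notation}\label{secdef}

Fix an integer $N\ge2$ and constants $\gamma\in(0,1)$, $\bar L>0$ and $c>0$. A \emph{plant} consists of a system
\[
x_{k+1}=f(x_k,u_k),\qquad x_k\in\mathbb G\subset\mathbb R^n,\quad u_k\in\mathbb U\subset\mathbb R^m,
\]
a function $W$ and a stage cost $L$. A \emph{plan} at $x\in\mathbb G$ is a sequence $\bm u\in\mathbb U^q$, $1\le q\le N$, whose predicted states $\bm x_1,\dots,\bm x_q$ lie in $\mathbb G$. Its \emph{outcome} is the pair
\[
(\Phi,w):=\Bigl(\sum_{\ell=1}^qL(\bm x_\ell,\bm u_\ell),\ W(\bm x_q)\Bigr).
\]
If $q\ge2$, its \emph{tail} $(\bm u_2,\dots,\bm u_q)$ is a plan at $\bm x_1$.

\begin{hyp}\label{h1}
The sets $\mathbb U$ and $\mathbb G$ are compact, $\mathbb G$ is a neighborhood of the origin, $f$, $W$ and $L$ are continuous, and $W$ is positive definite.
\end{hyp}
\begin{hyp}\label{h2}
At every $x\in\mathbb G$ there is a plan with $w\le\gamma W(x)$.
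\end{hyp}
\begin{hyp}\label{h3}
$cW(x)\le L(x,u)\le\bar L$ on $\mathbb G\times\mathbb U$.
\end{hyp}

The outcomes at $x$ thus form a nonempty compact set, and $W\le\bar L/c$ on $\mathbb G$.

\begin{rem}\label{remhyp}\rm
Assumption~\ref{h2} is the contraction assumption of \cite{Alamir}. The inequality $L\ge cW$ quantifies the positivity of $L$, and holds for positive definite quadratic costs. Two more conditions appear in \cite{Alamir}. The first is $L(x,u)\ge L(x,0)$ with $L(\cdot,0)$ positive definite. The second is local: near the origin, the substate that is controllable in the linearization can be steered to zero in $N$ steps. Our upper bounds need neither. The plants used for the lower bounds of Section~\ref{secmain} satisfy both.
\end{rem}

At each instant the controller selects a plan and applies its first input. Two ways of selecting are considered.
\begin{itemize}
\item A \emph{penalty step} chooses a weight $\lambda>0$ and a plan minimizing $\lambda\Phi+w$.
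\item A \emph{constraint step} chooses a feasible level $\omega$ and a plan minimizing $\Phi$ subject to $w\le\omega$.
\end{itemize}
Every penalty step is a constraint step, with $\omega$ equal to the selected $w$. The controller of \cite{Alamir} makes penalty steps with
\begin{equation}\label{rule}
\lambda_k=\frac{z_k}{\alpha},\qquad
z_{k+1}=\begin{cases}z_k&\text{if }W(x_k)>z_k,\\ \beta z_k&\text{if }W(x_k)\le z_k,\end{cases}
\end{equation}
where $\alpha,z_0>0$ and $\beta\in(0,1)$. Its cost contains $\min_{\ell\le q}W(\bm x_\ell)$ instead of $w$. This gives the same optimal first inputs, since a plan can be cut where that minimum occurs.

Let $T_\eps:=\inf\{k\ge0: W(x_k)\le\eps\}$ and define
\[
\mathcal T_{\rm pen}(\eps):=\sup_{\text{plant},\,x_0}\ \inf\{T_\eps:\ \text{trajectories from $x_0$ made of penalty steps}\}.
\]
The supremum is over all plants satisfying Assumptions~\ref{h1}--\ref{h3} and all $x_0\in\mathbb G$. Define $\mathcal T_{\rm con}(\eps)$ in the same way with constraint steps. Because the infimum is inside, a lower bound on these quantities applies to every update rule and every way of breaking ties. Asymptotic notation refers to $\eps\to0$. Implied constants may depend on the fixed parameters, but not on the plant or on $x_0$.

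We say that $(\Phi',w')$ \emph{beats} $(\Phi,w)$ if $\Phi'<\Phi$ and $w'\le w$. A constraint step never selects an outcome beaten by another outcome. A penalty step never selects an outcome beaten by a convex combination of outcomes. This is the familiar limitation of weighted sums in multiobjective optimization \cite{Das}, and it is why the two constants differ.

Finally, for $M,a>0$, let $\psi_{M,a}:\mathbb R\to\mathbb R$ be affine on $(-\infty,0]$ and on each interval $[jM,(j+1)M]$, with $\psi_{M,a}(jM)=a\gamma^{-j}$ for all integers $j\ge-1$. It is a convex increasing bijection, and
\begin{equation}\label{psi}
\psi_{M,a}(s-M)=\gamma\psi_{M,a}(s)\quad(s\ge0).
\end{equation}
Integrating over one interval and summing a geometric series gives, for integers $H\ge1$,
\begin{equation}\label{int}
\int_0^{HM}\frac{ds}{\psi_{M,a}(s)}=\frac Ma(1-\gamma^H)K_1,\qquad K_1:=\frac{\gamma\ln(1/\gamma)}{(1-\gamma)^2}.
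\end{equation}
We also put $K_2:=1+\ln\frac1{1-\gamma}$.

\section{The worst-case time}\label{secmain}

The first two lemmas give rules that achieve the upper bounds, however ties are broken. The next three construct plants on which no rule does better.

\subsection{Upper bounds}

\begin{lemma}\label{upcon}
Under Assumptions~\ref{h1}--\ref{h3}, there is a choice of levels for which constraint steps give
\[
T_\eps\le\frac{(N-1)\bar L}{c(1-\gamma)\eps}+O(\ln(1/\eps)).
\]
\end{lemma}
\begin{pf}
If $W(x)>\eps$, let $\omega$ be the largest of the numbers $\eps\gamma^{-j}$, $j\ge0$, that is smaller than $W(x)$. Then $\gamma W(x)\le\omega$, so this level is feasible. Keep it until $W\le\omega$, and then start a new phase.

After the first step of a phase, either the phase is over or the tail is feasible and costs at most $(N-1)\bar L$. Every further step that ends above $\omega$ leaves a feasible tail and lowers the optimal cost by at least $c\omega$. A phase therefore has at most $2+(N-1)\bar L\gamma^j/(c\eps)$ steps. The index $j$ decreases from one phase to the next and is initially $O(\ln(1/\eps))$. Summing over $j$ gives the bound.
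\end{pf}

\begin{lemma}\label{uppen}
Under Assumptions~\ref{h1}--\ref{h3}, there is a choice of weights for which penalty steps give
\[
T_\eps\le\frac{(N-1)\bar L}{c\eps}(K_1+K_2)+O(\eps^{-1/2}\ln(1/\eps)).
\]
\end{lemma}
\begin{pf}
Put $\delta=\sqrt\eps$, $M=(N-1)\bar L+2\delta$, $\psi=\psi_{M,\eps}$ and $\sigma=\psi^{-1}$. The function $\sigma$ is concave and increasing. Its largest slope is $D=M/((1-\gamma)\eps)$, and $\sigma(w)=D(w-\eps)$ for $w\le\eps$. Define
\[
F(x):=\min_{\text{outcomes at }x}[\Phi+\sigma(w)],\qquad V(x):=\min\{F(x),\sigma(W(x))\}.
\]
Suppose that a plan with outcome $(\Phi,w)$ has first state $x^+$ and first stage cost $L^+$. Then
\begin{equation}\label{tail}
V(x^+)\le\Phi-L^++\sigma(w).
\end{equation}
For $q\ge2$ this follows from the tail, and for $q=1$ the right side is $\sigma(W(x^+))$. At a state with $W(x)>\eps$ the weight is chosen according to three cases.

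\smallskip\noindent\emph{Case (a): $F(x)>\sigma(W(x))$.} Take $\lambda=\delta/(DN\bar L)$. Comparison with a contracting plan shows that every minimizer has $w\le\gamma W(x)+\delta/D$. By (\ref{psi}), $\sigma(w)\le\sigma(W(x))-M+\delta$. Since $\Phi-L^+\le(N-1)\bar L$, (\ref{tail}) gives
\begin{equation}\label{casea}
V(x^+)\le V(x)-\delta.
\end{equation}

\noindent\emph{Case (b): $0\le F(x)\le\sigma(W(x))$.} Let $(\Phi^*,w^*)$ attain $F(x)$, and let $1/\lambda$ be a supergradient of $\sigma$ at $w^*$. Every minimizer of $\lambda\Phi+w$ satisfies
\[
\Phi+\sigma(w)\le\Phi+\sigma(w^*)+(w-w^*)/\lambda\le F(x)=V(x).
\]
As $L^+\ge cW(x^+)\ge c\psi(V(x^+))$, (\ref{tail}) gives
\begin{equation}\label{caseb}
V(x^+)\le V(x)-c\psi(V(x^+)).
\end{equation}

\noindent\emph{Case (c): $F(x)<0$.} Define
\[
\rho(x):=\min\Bigl\{\frac{\Phi}{1-w/\eps}:\ (\Phi,w)\text{ an outcome at $x$ with }w<\eps\Bigr\}.
\]
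The condition $F(x)<0$ is equivalent to $\rho(x)<M/(1-\gamma)$. The minimum is attained, because $\Phi\ge cw$ makes the ratio blow up as $w\uparrow\eps$. If $\rho(x)=0$, then $(0,0)$ is an outcome and any weight gives $W(x^+)=0$. Otherwise take $\lambda=\eps/\rho(x)$, as in fractional programming \cite{Dinkelbach}. The minimum of $\lambda\Phi+w$ is then $\eps$, so every minimizer has $\Phi=\nu\rho(x)$ with $\nu:=1-w/\eps\le1$.

If $W(x^+)>\eps$, then $\Phi>0$, hence $w<\eps$ and $q\ge2$. The tail gives $\rho(x^+)\le(\Phi-L^+)/\nu\le M/\nu$. Consequently
\begin{equation}\label{casec}
\rho(x)-\rho(x^+)\ge L^+/\nu\ge c\eps\max\{1,\rho(x^+)/M\}.
\end{equation}
In particular, case (c) persists until time $T_\eps$.

\smallskip\noindent\emph{Counting the steps.} Write $V_k=V(x_k)$ and discard the last step made in case (a) or (b). Along the remaining such steps, $V_k$ is decreasing and nonnegative, with $V_0\le\sigma(\bar L/c)=O(\ln(1/\eps))$. By (\ref{casea}), at most $V_0/\delta$ of them are of type (a). By (\ref{caseb}), each step of type (b) satisfies
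\[
\int_{V_{k+1}}^{V_k}\frac{ds}{c\psi(s)}\ge\frac{\psi(V_{k+1})}{\psi(V_k)}\ge1-\ln\frac{\psi(V_k)}{\psi(V_{k+1})}.
\]
Summing and using (\ref{int}), there are at most $MK_1/(c\eps)+\ln(\bar L/(c\eps))$ of these.

Discard also the last step of type (c). By (\ref{casec}), a step with $\rho(x^+)\ge M$ divides $\rho$ by at least $1+c\eps/M$. There are thus at most $(1+M/(c\eps))\ln\frac1{1-\gamma}$ such steps. The others lower $\rho$ by at least $c\eps$ and end below $M$, so there are at most $1+M/(c\eps)$ of them. Adding the counts proves the lemma.
\end{pf}

\subsection{Lower bounds}

The plants below always offer a contracting maneuver of $N-1$ steps, and offer a slightly better one if the controller first waits one step. Fix $\eta\in(0,1)$ and, from now on, put $M:=(1-\eta)(N-1)\bar L$.

A \emph{chain} is a list of entries $(w_i,\mathcal M_i)$, $i=0,\dots,P$, with levels $\eta\bar L/c\ge w_0\ge\dots\ge w_P>0$. Each $\mathcal M_i$ is a finite set of pairs $(\phi,w)$, called \emph{offers}, such that
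\begin{equation}\label{offer}
(N-1)cw_i<\phi\le M,\qquad0\le w\le w_i,
\end{equation}
and at least one offer in $\mathcal M_i$ has $w\le\gamma w_i$. For $i<P$, the results of waiting once and then stopping or taking an offer form the set
\[
S_i:=\bigl\{(cw_{i+1}+\phi,\,w):\ (\phi,w)\in\mathcal M_{i+1}\cup\{(0,w_{i+1})\}\bigr\}.
\]
The chain \emph{delays constraint steps} if, for each $i<P$, every offer in $\mathcal M_i$ is beaten by a point of $S_i$. It \emph{delays penalty steps} if the same holds with the convex hull of $S_i$.

\begin{lemma}\label{real}
{\bf If} a chain delays constraint (respectively penalty) steps, {\bf then} there are a plant satisfying Assumptions~\ref{h1}--\ref{h3} and a state $x_0$ such that:
\begin{enumerate}
\item $n=m=2$, $\mathbb G$ and $\mathbb U$ are discs, $W=\|x\|^2$ and $L=c\|x\|^2+\|u\|^2$;
\item $f$ is of class $C^\infty$ and vanishes for $x$ near the origin;
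\item every trajectory of constraint (respectively penalty) steps from $x_0$ has $W(x_k)=w_k$ for $k\le P$.
\end{enumerate}
\end{lemma}
\begin{pf}
\emph{A graph.} Take nodes $v_0,\dots,v_P$ of levels $w_0,\dots,w_P$, joined by \emph{waiting edges} $v_i\to v_{i+1}$ of cost $cw_{i+1}$. For each offer $(\phi,w)\in\mathcal M_i$, attach to $v_i$ a directed path through new nodes of levels
\[
\underbrace{w_i,\dots,w_i}_{N-2},\ w,\ w,\ 0,
\]
cut at its first node of level zero. Each edge of this path costs $\phi/(N-1)$. Levels do not increase along edges. From every node of positive level, some path of at most $N$ edges multiplies the level by at most $\gamma$: at $v_i$ use a contracting offer, and elsewhere continue to level zero.

\smallskip\noindent\emph{The plant.} Let $\mathbb G=\{c\|x\|^2\le\eta\bar L\}$ and $\mathbb U=\{\|u\|^2\le(1-\eta)\bar L\}$, so that Assumption~\ref{h3} holds. Give each node $v$ its own ray from the origin, and surround the rays by disjoint open sectors. Let $p_v$ be the point of the ray whose squared norm is the level of $v$, and let $R_v$ be the part of the ray where $\|x\|\ge\|p_v\|$.

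For an edge $e:v\to v'$, choose $u_e\in\mathbb U$ such that $L(p_{v'},u_e)$ is the cost of $e$. By (\ref{offer}) this is possible, and $u_e=0$ exactly for waiting edges. The inputs of the edges leaving a given node can therefore be taken distinct. Surround them by disjoint closed discs $D_e$ of a small radius $\zeta$.

For each node $v$ of positive level, choose two smooth maps.
\begin{itemize}
\item A function $\chi_v$ that vanishes near the origin and outside the sector of $v$, with $0\le\chi_v(x)\le\|x\|/\|p_v\|$ and with equality in the upper bound on $R_v$.
\item A map $g_v:\mathbb R^2\to\mathbb R^2$ with $g_v(u_e)=p_{v'}$ and $g_v(D_e)\subset R_{v'}$ for each edge $e:v\to v'$, and with $g_v(u)\notin\mathbb G$ outside these discs. It suffices to take a smooth angle that is constant on each disc, and a smooth modulus that rises from $\|p_{v'}\|$ at the center to a large constant.
\end{itemize}
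Set $f(x,u):=\sum_v\chi_v(x)g_v(u)$. Items 1 and 2 and Assumption~\ref{h1} hold.

\smallskip\noindent\emph{Contraction.} If all $\chi_v(x)$ vanish, then $f(x,0)=0$. Otherwise exactly one $\chi_v(x)$ is positive. Apply the inputs of a contracting path from $v$. By induction, the state at each node $v'$ of this path is $tp_{v'}$ for some $0\le t\le\|x\|/\|p_v\|$. These states have norm at most $\|x\|$, and the last has $W\le\gamma W(x)$. This proves Assumption~\ref{h2}.

\smallskip\noindent\emph{The closed loop.} Let $v$ have positive level and let $x\in R_v$. Then $f(x,u)=(\|x\|/\|p_v\|)g_v(u)$. This point is admissible only if $u\in D_e$ for an edge $e:v\to v'$. In that case it lies in $R_{v'}$, and the stage cost is at least the cost of $e$ minus $2\zeta\sqrt{\bar L}$. Hence every plan at $p_{v_i}$ follows a path of the graph, until it ends or meets a node of level zero, after which the state is $0$.

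Let $i<P$. The points of $S_i$ are outcomes at $p_{v_i}$. Consider a plan that starts along the path of an offer $(\phi,w)$.
\begin{itemize}
\item If $q\le N-2$, its cost is at least $\phi/(N-1)-2\zeta\sqrt{\bar L}$ and its terminal value is at least $w_i$. For small $\zeta$ it is beaten by $(cw_{i+1},w_{i+1})\in S_i$, by (\ref{offer}).
\item If $q\ge N-1$, its cost is at least $\phi-2N\zeta\sqrt{\bar L}$ and its terminal value is at least $w$. For small $\zeta$ it is beaten by the point that beats the offer.
\end{itemize}
There are finitely many offers, so one $\zeta$ serves for all. Finally, consider a plan whose first input is nonzero and lies in the disc of the waiting edge. Its first state is $tp_{v_{i+1}}$ with $t\ge1$. Replacing that input by $0$ divides all predicted states by $t$ and strictly lowers the cost, so this plan is beaten too.

The selected plan therefore starts with $0$ and leads to $p_{v_{i+1}}$. Item 3 follows with $x_0=p_{v_0}$.
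\end{pf}

It remains to find long chains. In the next two lemmas, $\eta$ and an integer $H\ge1$ are fixed, $\eps$ is small, and
\[
a:=(1+\eta)\eps,\qquad\theta:=(1+\eta)ca.
\]

\begin{lemma}\label{chcon}
There is a chain with levels at least $a$ that delays constraint steps and has
\[
P\ge\frac M\theta\,\frac{1-\gamma^H}{1-\gamma}-O(1).
\]
\end{lemma}
\begin{pf}
Concatenate blocks indexed by $j=H-1,\dots,0$. The entries of block $j$ have level $a\gamma^{-j}$ and the single offers
\[
(M-i\theta\gamma^{-j},\ a\gamma^{1-j}),\qquad i=0,1,\dots,
\]
for as long as the cost exceeds $N\theta\gamma^{-j}$. This is a chain. Within a block, waiting costs $ca\gamma^{-j}$ and saves the larger amount $\theta\gamma^{-j}$. The last offer of a block $j\ge1$ is beaten by waiting alone, whose outcome is $(ca\gamma^{1-j},a\gamma^{1-j})$. Block $j$ has $M\gamma^j/\theta-O(1)$ entries.
\end{pf}

\begin{lemma}\label{chpen}
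There is a chain with levels at least $a$ that delays penalty steps and has
\[
P\ge\frac M\theta\bigl[(1-\gamma^H)K_1+K_2\bigr]-O(1).
\]
\end{lemma}
\begin{pf}
The chain has two parts, which make (\ref{caseb}) and (\ref{casec}) nearly tight.

\smallskip\noindent\emph{First part.} Let $\psi=\psi_{M,a}$, $s_0=0$ and $s_{i+1}=s_i+(1+\eta)c\psi(s_i)$. The integral of $1/\psi$ between consecutive terms is at most $(1+\eta)c$. By (\ref{int}), at least $(M/\theta)(1-\gamma^H)K_1$ terms lie in $[0,HM]$. Put $h=Nca\gamma^{-H}$, which is smaller than $M$, and delete the terms lying in an interval $(jM,jM+h]$, $j\in\mathbb Z$. Consecutive terms are at least $ca$ apart, so only $O(1)$ are deleted from $[0,HM]$.

List the remaining terms of $[0,HM]$ in decreasing order. To a term $s$ attach the level $\psi(s)$ and the offers
\[
(s-t,\ \psi(t)),\qquad t\in\{s-M\}\cup\bigl(M\mathbb Z\cap(s-M,s)\bigr).
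\]
Their costs lie in $(h,M]$, so (\ref{offer}) holds. The offer with $t=s-M$ is contracting by (\ref{psi}). Since $\psi$ is affine between multiples of $M$, the convex hull of these offers and of $(0,\psi(s))$ contains $(s-t,\psi(t))$ for every $t\in[s-M,s]$.

Let $s'<s$ be consecutive in the list, so that $s-s'>c\psi(s')$. Consider an offer $(s-t,\psi(t))$. If $t\le s'$, then $t\in[s'-M,s']$, and the offer is beaten by
\[
(c\psi(s')+s'-t,\ \psi(t)),
\]
which lies in the required convex hull. If $t>s'$, it is beaten by $(c\psi(s'),\psi(s'))$, because $c\psi(s')<h<s-t$. The last entry, $s=0$, has level $a$ and the single offer $(M,\gamma a)$.

\smallskip\noindent\emph{Second part.} Define
\[
\rho_0=\frac M{1-\gamma},\qquad\phi_i=\min\{\rho_i,M\},\qquad\rho_{i+1}=\rho_i(1-\theta/\phi_i).
\]
For as long as $\rho_i>N\theta$, take an entry of level $a$ with the single offer $(\phi_i,\,a(1-\phi_i/\rho_i))$. It satisfies (\ref{offer}), and it is contracting because $\phi_i/\rho_i\ge1-\gamma$. For $i=0$ it is the last entry of the first part, and the two parts are joined there.

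The segment from $(0,a)$ to offer $i+1$ consists of the points $(\phi,a(1-\phi/\rho_{i+1}))$ with $0\le\phi\le\phi_{i+1}$. The number $\phi=\phi_i-\theta=\phi_i\rho_{i+1}/\rho_i$ is at most $M$ and at most $\rho_{i+1}$, so it lies in this range. The corresponding point has the same second coordinate as offer $i$. After the waiting cost $ca<\theta$ is added, it beats that offer.

While $\rho_i>M$, it is multiplied by $1-\theta/M$ at each step. Afterwards it decreases by $\theta$. The second part therefore has $(M/\theta)(\ln\frac1{1-\gamma}+1)-O(1)$ entries.
\end{pf}

The main result follows by combining the five lemmas.

\begin{proposition}\label{main}
For all $N\ge2$, $\gamma\in(0,1)$, $\bar L>0$ and $c>0$, the worst-case times over the plants satisfying Assumptions~\ref{h1}--\ref{h3} obey
\begin{align}
\lim_{\eps\to0}\eps\,\mathcal T_{\rm pen}(\eps)&=\frac{(N-1)\bar L}{c}\left[1+\ln\frac1{1-\gamma}+\frac{\gamma\ln(1/\gamma)}{(1-\gamma)^2}\right],\label{limpen}\\
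\lim_{\eps\to0}\eps\,\mathcal T_{\rm con}(\eps)&=\frac{(N-1)\bar L}{c}\cdot\frac1{1-\gamma}.\label{limcon}
\end{align}
Both limits are unchanged if only plants with properties 1 and 2 of Lemma~\ref{real} are allowed.
\end{proposition}
\begin{pf}
Lemmas~\ref{upcon} and~\ref{uppen} bound the upper limits. Applying Lemma~\ref{real} to the chains of Lemmas~\ref{chcon} and~\ref{chpen} gives plants with $T_\eps>P$, since all levels exceed $\eps$. Moreover
\[
\frac{\eps M}{\theta}=\frac{1-\eta}{(1+\eta)^2}\,\frac{(N-1)\bar L}{c}.
\]
Let $\eps\to0$, and then $H\to\infty$ and $\eta\to0$.
\end{pf}

\begin{rem}\rm
From $\gamma(1-\gamma)<\gamma\ln(1/\gamma)<1-\gamma$ and $1<K_2<1/(1-\gamma)$, the ratio of (\ref{limpen}) to (\ref{limcon}) lies strictly between $1$ and $2$. For $\gamma=1/2$ it is $(1+3\ln2)/2\approx1.54$.
\end{rem}

\begin{rem}\rm
$T_\eps$ is a first entry time. The lower bounds also apply to the time after which $W$ stays below $\eps$, but the upper bounds say nothing about later excursions. The worst-case plants depend on $\eps$, and no uniform bound on their derivatives is claimed. Fixed plants are treated in Section~\ref{secex}.
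\end{rem}

\section{Tuning issues}\label{sectune}

The rule of Lemma~\ref{uppen} uses $\eps$ and solves auxiliary optimization problems. The much simpler rule (\ref{rule}) loses only a constant factor. The descent inequality below is that of \cite[Lemmas 1--3]{Alamir}, with half the penalty required there. What is added is the count of the steps.

\begin{proposition}\label{alamir}
{\bf If} Assumptions~\ref{h1}--\ref{h3} hold and $\alpha\ge N\bar L/(1-\gamma)$, {\bf then} for all $z_0>0$ and $\beta\in(0,1)$ the rule (\ref{rule}) gives
\[
T_\eps\le\frac{2-\beta}{\beta(1-\beta)}\,\frac{\alpha}{c\eps}+O(\ln(1/\eps)).
\]
If in addition $L\ge\tau$ for a constant $\tau>0$, then $T_\eps=O(\ln(1/\eps))$.
\end{proposition}
\begin{pf}
Let $J_k$ be the minimum of $z_k\Phi+\alpha w$ at $x_k$. A contracting plan gives
\begin{equation}\label{Jb}
J_k\le z_kN\bar L+\alpha\gamma W(x_k)\le\alpha\max\{z_k,W(x_k)\}.
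\end{equation}
If $k\ge1$ and $W(x_k)>z_k$, then
\begin{equation}\label{Jd}
J_k\le J_{k-1}-z_{k-1}L(x_k,u_{k-1}).
\end{equation}
Indeed, if the plan selected at $k-1$ has a tail, use it together with $z_k\le z_{k-1}$. Otherwise the right side equals $\alpha W(x_k)$, and (\ref{Jb}) applies.

Call phase $j$ the set of instants $k<T_\eps$ at which $z_k$ equals $z:=\beta^jz_0$. At all of them except possibly the last, $W(x_k)>z$. Phase $0$ has length $O(1)$ by (\ref{Jb}) and (\ref{Jd}). At the instant $\kappa$ preceding a phase $j\ge1$ we have $\eps<W(x_\kappa)\le z/\beta$, and so $J_\kappa\le\alpha z/\beta$. Each use of (\ref{Jd}) in the phase lowers $J$ by at least $zc\max\{z,\eps\}$. The length of the phase is thus at most
\[
1+\frac{\alpha}{\beta c\max\{z,\eps\}}.
\]
Since $z>\beta\eps$, there are $O(\ln(1/\eps))$ such phases, and at most one has $z\le\eps$. Their total length is at most $\frac{\alpha}{\beta c\eps}(1+\frac1{1-\beta})+O(\ln(1/\eps))$. If $L\ge\tau$, the same argument bounds each of these phases by $1+\alpha/(\beta\tau)$.
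\end{pf}

With $\beta=1/2$ and $\alpha=N\bar L/(1-\gamma)$, the leading constant is $6N\bar L/(c(1-\gamma))$. It is at most $6N/(N-1)\le12$ times either constant of Proposition~\ref{main}. With the value $\alpha=2N\bar L/(1-\gamma)$ used in \cite{Alamir}, the factor is at most $24$.

A better order thus requires a change in the optimization problem itself. By the last statement of Proposition~\ref{alamir}, it is enough to replace $L$ by $L+\tau$ and $\bar L$ by $\bar L+\tau$. Such a charge on the horizon is standard in variable-horizon MPC \cite{Richards}.

\section{Illustrative examples}\label{secex}

\subsection{One plant for all weights and all horizons}

Let $\mathbb G$ be the closed unit disc, $\mathbb U=\{0,1\}$, $W=\|x\|^2$, $L=\|x\|^2+9u^2$, and
\begin{equation}\label{sw}
f(x,u)=\frac{(1-u)\,x}{\sqrt{1+\|x\|^2}}+uAx,\qquad A=\begin{pmatrix}0&1\\1/2&0\end{pmatrix}.
\end{equation}
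Since $A^2=I/2$, the input $u\equiv1$ divides $W$ by $4$ every two steps. Assumptions~\ref{h1}--\ref{h3} hold for every $N\ge2$, with $\gamma=1/4$, $c=1$ and $\bar L=10$. The conditions of Remark~\ref{remhyp} hold too, the local one because the linearization has no controllable part.

\begin{proposition}\label{propsw}
Consider (\ref{sw}) with any $N\ge2$. {\bf If} $0<W(x_0)\le1/N$, and $x_0$ lies on the first axis for even $N$ or on the second axis for odd $N$, {\bf then} every trajectory of penalty steps satisfies
\[
u_k=0,\qquad W(x_k)=\frac1{k+1/W(x_0)}\qquad\text{for all }k\ge0.
\]
\end{proposition}
The proof is in Appendix~\ref{app}. The parity of the horizon plays a similar role in the waiting example of \cite{Muller}.

\subsection{A linear plant with infinite closed-loop cost}

In the preceding plants, contracting has a cost that does not vanish with $W$. The rule (\ref{rule}) can be just as slow when contracting is cheap. Write $x=(\xi_1,\dots,\xi_{N+1})$ and consider the delay line
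\begin{equation}\label{delay}
f(x,u)=(\xi_2,\dots,\xi_{N+1},u),\qquad\mathbb G=[-1,1]^{N+1},\quad\mathbb U=[-1,1],
\end{equation}
with
\[
L=\|x\|^2,\qquad W=\xi_1^2+(\xi_2-\xi_1)^2+\gamma^{-1}\sum_{i\ge3}\xi_i^2.
\]
The plan $(\xi_{N+1},0,\dots,0)$ of length $N$ has $w=\xi_{N+1}^2\le\gamma W(x)$. Assumptions~\ref{h1}--\ref{h3} hold with $c=\gamma/3$ and $\bar L=N+1$. The zero input reaches the origin in $N+1$ steps.

\begin{proposition}\label{propdelay}
Let $N\ge2$, $\gamma,\beta\in(0,1)$ and $\alpha,z_0>0$. {\bf If} $x_0\in\mathbb G$ satisfies $\xi_i\ge(1+Nz_0/\alpha)\xi_{i+1}>0$ for $i=1,\dots,N$, {\bf then} the closed loop of (\ref{delay}) and (\ref{rule}) satisfies
\[
\frac{\alpha}{2N}\le\liminf_{k\to\infty}kW(x_k)\le\limsup_{k\to\infty}kW(x_k)\le\frac{\alpha}{2N\beta}.
\]
In particular, the sum of its stage costs is infinite.
\end{proposition}
\begin{pf}
Fix $\lambda>0$, put $\mu=1+N\lambda$, and suppose that $\xi_i\ge\mu\xi_{i+1}>0$ for all $i\le N$. Let $E_q$ be the minimum of $\lambda\Phi+w$ over plans of length $q$. For $q<N$ the inputs occupy only positions $i\ge3$ of the predicted states, so they are optimally zero. For $q=N$ the first input minimizes $N\lambda u^2+(u-\xi_{N+1})^2$ and equals $\xi_{N+1}/\mu$, while the others are zero. Hence
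\begin{align*}
E_q&\ge\lambda\sum_{\ell=1}^q\sum_{i>\ell}\xi_i^2+\xi_{q+1}^2+\sum_{i\ge q+3}\xi_i^2\qquad(q<N),\\
E_N&\le\lambda\sum_{\ell=1}^N\sum_{i>\ell}\xi_i^2+\mu\xi_{N+1}^2.
\end{align*}
Also $\xi_{q+1}^2-\mu\xi_{N+1}^2\ge\mu(\mu-1)\xi_{q+2}^2>2\lambda\xi_{q+2}^2$. Therefore
\[
E_q-E_N>2\lambda\xi_{q+2}^2+\sum_{i\ge q+3}\xi_i^2-\lambda\sum_{i\ge q+2}(i-q-1)\xi_i^2.
\]
If $N\lambda\le1$, the right side is nonnegative term by term. If $N\lambda>1$, then $\mu>2$ and the last sum is at most $\xi_{q+2}^2\sum_{j\ge0}(j+1)4^{-j}=\frac{16}9\xi_{q+2}^2$, with the same conclusion. The optimal horizon is thus $N$, and the applied input is $\xi_{N+1}/\mu$.

Since $\mu_k=1+Nz_k/\alpha$ is nonincreasing, the inequalities on the state persist. Its last component $b_k$ obeys $b_{k+1}=b_k/\mu_k$. If $z_k$ were eventually constant, $x_k$ would tend to zero and trigger a further reduction. Hence $z_k\to0$, $\mu_k\to1$ and $W(x_k)/b_k^2\to C:=1+(N-1)/\gamma$.

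Put $r_k=z_k/(Cb_k^2)$. If $r_k$ is below the threshold $W(x_k)/(Cb_k^2)$, which tends to $1$, it is multiplied by $\mu_k^2$, which tends to $1$ from above. Otherwise it is multiplied by $\beta\mu_k^2\to\beta$, and this happens infinitely often. It follows that $\beta\le\liminf r_k\le\limsup r_k\le1$. Finally,
\[
\frac1{Cb_{k+1}^2}-\frac1{Cb_k^2}=\frac N\alpha(\mu_k+1)\,r_k.
\]
Averaging over $k$ gives the bounds. The cost diverges because $L\ge cW$.
\end{pf}

\begin{rem}\rm
The delay line misses the local condition of Remark~\ref{remhyp} by one step. Replacing $u$ by $u^3$ in (\ref{delay}) leaves the closed-loop states unchanged and removes the controllable part of the linearization. All the assumptions of \cite{Alamir} then hold. The two-stage implementation of \cite[Section 4]{Alamir} gives the same trajectory. Its first stage selects the horizon $N$, because $\xi_{N+1}^2<\xi_{q+1}^2$ for $q<N$, and its second stage recovers the optimal plan above.
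\end{rem}

\section{Conclusion and future work}\label{secconc}

Under Assumptions~\ref{h1}--\ref{h3} with $N\ge2$, free-horizon contraction-based NMPC needs order $1/\eps$ steps in the worst case to reach $\{W\le\eps\}$. The best possible constants are (\ref{limpen}) for penalties and (\ref{limcon}) for constraints. No other update rule for the weight can improve on that of \cite{Alamir} by more than a constant factor in this sense, whereas a constant charge per step gives a logarithmic time.

Two questions remain open. One is the best constant for rules that are not told $\eps$. The other is how the constants change under a prescribed Lipschitz bound on the dynamics. Proposition~\ref{propsw} shows that, for penalty steps, such a bound does not in general change the order.

\appendix
\section{Proof of Proposition~\ref{propsw}}\label{app}

On the axes, the dynamics are simple in terms of $1/W$. The input $0$ keeps the axis and adds $1$ to $1/W$. The input $1$ changes the axis. Applied on the first axis it multiplies $1/W$ by $4$, and we call it \emph{effective}. Applied on the second axis it leaves $W$ unchanged.

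Let $x$ lie on the axis prescribed in the statement, with $y:=1/W(x)\ge N$. It suffices to show that, for any $\lambda>0$, every minimizing plan starts with $0$. Suppose that one starts with $1$. Let $j$ be its number of effective inputs and $w=1/Y$ its terminal value. Then $Y$ equals $4^jy$ plus, for each input $0$, the term $4^i$, where $i$ is the number of effective inputs that follow it.

If $j=0$, the plan contains a single $1$. Replacing it by $0$ lowers both $\Phi$ and $w$. Hence $j\ge1$.

Replace the last effective input and all later inputs by $0$. The input cost falls by at least $9$, and the new state costs total at most $N/y\le1$. The terminal value is multiplied by at most $4$. Optimality therefore implies
\begin{equation}\label{lam}
8\lambda\le3w.
\end{equation}

We now build a better plan that starts with $0$.
\begin{itemize}
\item Suppose that the plan contains no $0$. Its length is less than $N$: otherwise, by the choice of the axis, its last input would be ineffective and could be deleted with a strict gain. Insert a $0$ in front. This increases $Y$ by $4^j$.
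\item Suppose that the plan contains a $0$, and move the first $0$ to the front. If it passes no effective input, the plan began with an ineffective $1$ followed by $0$. The exchange then lowers $\Phi$ and keeps $w$, which is impossible. So it passes an effective input, and $Y$ increases by at least $4^j-4^{j-1}$.
\end{itemize}
In both cases the new terminal value $1/Y'$ satisfies $Y'-Y\ge\frac34\,4^j$ and $Y'\le4^j(y+N)\le2\cdot4^jy$. Hence
\[
w-\frac1{Y'}=w\,\frac{Y'-Y}{Y'}\ge\frac{3w}{8y}.
\]
The new first step costs $1/(y+1)<1/y$, and every other step costs no more than its counterpart in the old plan. By (\ref{lam}), the objective changes by less than $\lambda/y-3w/(8y)\le0$. This contradicts optimality.

The applied input is therefore $0$. The state stays on its axis and $y$ increases by $1$, so the claim follows by induction. \hfill$\Box$

\end{document}
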